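# Shoelace-LiNGAM: Six Observations Are Necessary and Sufficient to Beat Chance on Causal Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

GaussDetect-LiNGAM replaces Gaussianity tests by tests of residual independence, partly because the former are sensitive to sample size. We ask how few observations the independence route needs. We give an explicit randomized rule that reads six observations and names the true direction with probability above 1/2 in every non-Gaussian bivariate linear model. It estimates no slope and assumes no moments or densities. No rule does this with five observations. For the hypothesis of a linear model with $p$ regressors and independent noise, among laws with a density and an exponential moment, a strictly unbiased test exists exactly when $n\ge 2p+4$. With only polynomial moments, no sample size is enough. The six-point rule yields an algorithm with one test per decision and exact finite-sample error control.

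## 1 Introduction

Deciding which of two variables drives the other is a basic task of causal inference. In the Linear Non-Gaussian Acyclic Model (LiNGAM), only the true direction admits a residual that is independent of the regressor (Shimizu et al., 2006). DirectLiNGAM (Shimizu et al., 2011) and pairwise likelihood ratios (Hyvärinen & Smith, 2013) exploit this asymmetry, taking non-Gaussianity as given.

Ding and Zhang (2025) observe that a preliminary Gaussianity test can be omitted, since independence in both directions signals the Gaussian case. They also assert that the two kinds of test decide alike on every sample. Their argument identifies a test's decision with the truth of its hypothesis, so it concerns populations only, and we do not use it. It does suggest a finite-sample question: **with nothing known about the noise, how many observations does the independence route need before it favours the truth in every model?**

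It is not clear that any fixed number works. The slope is unknown, and the noise may have no mean or may match a hundred Gaussian moments. The test of Sen and Sen (2014), used for causal direction by Prakash et al. (2026), is calibrated asymptotically, as are the confidence sets of Wang et al. (2025). Genin and Mayo-Wilson (2020) control errors by allowing a procedure to remain undecided. To our knowledge, no earlier result gives a sample size that serves all non-Gaussian models.

We show that the answer is six for causal direction and $2p+4$ for residual independence with $p$ regressors. The upper bounds come from a distributional identity on $p+2$ points. For $p=1$ it compares the two halves of the shoelace formula for the area of a triangle.

Several ideas are borrowed. Lehmann (1951) built strictly unbiased tests by estimating a squared distance on small blocks, and we use the kernel distance of Gretton et al. (2012) in that role. McCormack (2025) studies unbiasedness thresholds for multinomial models through polynomials. The closest precedent for our identity is the cyclic permutation test of Lei and Bickel (2021), which removes nuisance coefficients by matching all shifts of a linear statistic under a cyclic group. They assume the linear model and test its coefficients. We match only two shifts and prove a converse, which lets us test the model itself.

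## 2 Notation

Samples are i.i.d. Tests and rules may be randomized, so they are measurable functions of the sample with values in $[0,1]$. We fix $\alpha\in(0,1)$ and write $\gamma=N(0,1)$. Let $\mathcal D$ be the set of laws on $\mathbb R$ with density $e^{-f}$, where $f$ is smooth and $0<\inf f''\le\sup f''<\infty$.

**Definition 1 (Bivariate LiNGAM).** A *forward model* is $Y=aX+\epsilon_Y$, where $a\ne0$ and the *sources* $X,\epsilon_Y$ are independent and nonconstant. A *reverse model* $X=bY+\epsilon_X$ is defined symmetrically. A model is *non-Gaussian* if at least one source is not Gaussian.

**Definition 2 (Unbiasedness).** A *direction rule* $\delta$ gives the probability of announcing $X\to Y$ rather than $Y\to X$. It is *unbiased* if $E\delta\ge\frac12$ in non-Gaussian forward models and $E\delta\le\frac12$ in non-Gaussian reverse models. It is *strictly unbiased* if these inequalities are strict.

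A test $\varphi$ is *unbiased* if $E\varphi\le\alpha$ under the null and $E\varphi\ge\alpha$ under every alternative. It is *strictly unbiased* if the latter inequality is strict. The *threshold* of a problem is the least sample size that permits strict unbiasedness.

## 3 Problem Formulation

The first problem is to find the threshold for direction rules. The second concerns the independence test on its own. For $(W,V)\in\mathbb R^p\times\mathbb R$, consider
$$H_p:\qquad V=\beta\cdot W+\eta\ \text{ with }\ \eta\perp W,\ \text{ for some }\beta\in\mathbb R^p .$$
GaussDetect-LiNGAM tests $H_1$ in both directions. Checking a causal order on $d$ variables involves $H_1,\dots,H_{d-1}$.

We seek the threshold for $H_p$ within the class $\mathcal P_p$ of laws that have a density on $\mathbb R^{p+1}$ and satisfy $Ee^{c|V|}<\infty$ for some $c>0$. The difficulty lies in the unknown slope. For a known slope and $p=1$, the four-point statistic of Bergsma and Dassios (2014) would suffice.

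## 4 Thresholds for Direction Rules and Independence Tests in the LiNGAM

We begin with a local form of a classical theorem (Kagan et al., 1973).

**Lemma 1 (Skitovich–Darmois).** *Let $e_1,\dots,e_d$ be independent and nonconstant, and let $L_1=\sum a_je_j$, $L_2=\sum b_je_j$. If*
$$Ee^{\mathrm i(sL_1+tL_2)}=Ee^{\mathrm isL_1}\,Ee^{\mathrm itL_2}$$
*for $(s,t)$ near the origin, then every $e_j$ with $a_jb_j\ne0$ is Gaussian.*

*Proof.* The classical proof is local. Merge variables with proportional $(a_j,b_j)$ into weighted sums, and take logarithms. A finite sum of continuous functions of pairwise nonproportional linear forms then vanishes near the origin. Differentiating, as distributions, along the kernels of all forms but one shows that each function is a polynomial near $0$. For a form proportional to neither $s$ nor $t$, this function is the log-characteristic function of a merged variable. That variable is Gaussian by analytic continuation and Marcinkiewicz's theorem, and its summands are Gaussian by Cramér's theorem. ∎

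### 4.1 An identity on $p+2$ points

Put $r=p+2$. For $w_1,\dots,w_r\in\mathbb R^p$, let $c_j$ be $(-1)^j$ times the determinant with columns $(1,w_l)$, $l\ne j$. Then
$$\sum c_j=0,\qquad \sum c_jw_j=0 .$$
The points are in *general position* if no $c_j$ vanishes. Let $C_j=c_1+\dots+c_j$, so that $C_0=C_r=0$. For a block of $r$ observations, compute the $C_j$ from $W_1,\dots,W_r$ and set
$$U^+=\Big(W_1,\dots,W_r,\sum V_j,\sum C_jV_j\Big),\qquad U^-=\Big(W_1,\dots,W_r,\sum V_j,\sum C_{j-1}V_j\Big).$$

**Lemma 2.**

*(a) Under $H_p$, the vectors $U^+$ and $U^-$ have the same law.*

*(b) Suppose they have the same law, and the support of $W$ contains $r$ points in general position. Then there are $\beta\in\mathbb R^p$, $T>0$ and a characteristic function $\chi$ such that, almost surely,*
$$E\big[e^{\mathrm iu(V-\beta\cdot W)}\mid W\big]=\chi(u)\qquad(|u|<T).\tag{1}$$

*Proof.* (a) Condition on the $W_j$. The slope contributes equally to the two last coordinates, because $\sum c_jW_j=0$. The noise contributes $\sum C_j\eta_j$ and $\sum C_j\eta_{j+1}$, with indices modulo $r$. A cyclic shift preserves both the law and the sum of the $\eta_j$.

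(b) Let $\phi_w$ be the characteristic function of $V$ given $W=w$. For almost every tuple, in each of its orderings,
$$\prod_j\phi_{w_j}(u+tC_j)=\prod_j\phi_{w_j}(u+tC_{j-1})\qquad(u,t\in\mathbb R).\tag{2}$$
On an interval about $0$ where no $\phi_{w_j}$ vanishes, take continuous logarithms $\psi_j$ with $\psi_j(0)=0$. The logarithms of the two sides of (2) agree for small $t$, since they agree at $t=0$. Integrate against a test function of $u$, and differentiate once and twice at $t=0$. The first derivative gives $\sum c_j\psi_j'=0$. Thus
$$\sum c_j\psi_j=0,\qquad \sum\big(C_j^2-C_{j-1}^2\big)\psi_j''=0,\tag{3}$$
the second identity holding as distributions.

Tuples in general position have positive probability. By Fubini's theorem we can fix one such that (2) holds for all its orderings, and also holds for $(w_1,\dots,w_{r-1},w)$ for almost every $w$. Choose $I=(-T,T)$ on which its $r$ characteristic functions have no zero.

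Reordering the tuple permutes the $c_j$, up to a common sign. Subtracting the second identity in (3) for the orderings $(j,l,\dots)$ and $(l,j,\dots)$ gives
$$2c_jc_l(\psi_j''-\psi_l'')=0 .$$
So $\psi_j-\psi_1$ is linear on $I$. Its real part is even, hence it equals $\mathrm ib_ju$ with $b_j$ real. Since $w_1,\dots,w_{r-1}$ are affinely independent, some $\beta$ satisfies $b_j=\beta\cdot(w_j-w_1)$ for $j<r$. Put $\chi(u)=e^{-\mathrm iu\beta\cdot w_1}\phi_{w_1}(u)$.

The tuple $(w_1,\dots,w_{r-1},w)$ has $c_r\neq0$. The first identity in (3) therefore gives $\phi_w(u)=e^{\mathrm iu\beta\cdot w}\chi(u)$ on the largest interval about $0$ in $I$ where $\phi_w$ has no zero. Since $\chi$ has no zero in $I$, continuity forces that interval to be $I$. ∎

Let $K(u,u')=e^{-|u-u'|^2}$. For two independent blocks, the second marked by a tilde, define
$$h_p=K(U^+,\tilde U^+)+K(U^-,\tilde U^-)-K(U^+,\tilde U^-)-K(U^-,\tilde U^+).$$
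Then $|h_p|\le2$. As $e^{-|u|^2}$ is the characteristic function of $N(0,2I)$,
$$Eh_p=\int\big|Ee^{\mathrm i\xi\cdot U^+}-Ee^{\mathrm i\xi\cdot U^-}\big|^2\,N(0,2I)(d\xi).\tag{4}$$
Hence $Eh_p\ge0$, with equality exactly when $U^+$ and $U^-$ have the same law.

### 4.2 Six observations suffice

For three observations $(X_j,Y_j)$, form the shoelace sums
$$A=X_1Y_2+X_2Y_3+X_3Y_1,\qquad B=X_2Y_1+X_3Y_2+X_1Y_3 .$$
Their difference is twice the signed area of the triangle. With a second triple, put
$$\Delta=K(A,\tilde A)+K(B,\tilde B)-K(A,\tilde B)-K(B,\tilde A),$$
$$k_X=\exp\Big(-\sum(X_j-\tilde X_j)^2-\big(\sum Y_j-\sum\tilde Y_j\big)^2\Big).$$
Define $k_Y$ by exchanging $X$ and $Y$. The *shoelace rule* is
$$\delta_6=\tfrac12+\tfrac14(k_Y-k_X)\Delta\in[0,1].\tag{5}$$

**Theorem 1.** *The rule $\delta_6$ is strictly unbiased. In every Gaussian model, $E\delta_6=\frac12$.*

*Proof.* For $p=1$ we have $(C_1,C_2,C_3)=(W_2-W_3,\,W_2-W_1,\,0)$. With $(W,V)=(X,Y)$, the last coordinates of $U^+$ and $U^-$ are $X_2\sum Y_j-A$ and $X_2\sum Y_j-B$. So $U^+$ and $U^-$ have the same law exactly when
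$$\big(X_1,X_2,X_3,\textstyle\sum Y_j,A\big)\quad\text{and}\quad\big(X_1,X_2,X_3,\sum Y_j,B\big)$$
do. As in (4), $D_X=E[k_X\Delta]$ is nonnegative and vanishes exactly in that case. Exchanging $X$ and $Y$ exchanges $A$ and $B$ and preserves $\Delta$. Thus $D_Y=E[k_Y\Delta]$ plays the same role for $(W,V)=(Y,X)$.

In a forward model, Lemma 2(a) gives $D_X=0$, so $E\delta_6=\frac12+\frac14D_Y$. A Gaussian forward model is also a reverse model, and then $D_Y=0$.

Conversely, suppose $D_Y=0$. The support of $Y$ has at least three points, because $Y$ is a sum of two independent nonconstant variables. By Lemma 2(b), for some $b$ the forms
$$Y=aX+\epsilon_Y,\qquad X-bY=(1-ab)X-b\epsilon_Y$$
satisfy the hypothesis of Lemma 1. If $b=0$, that hypothesis reads $\phi_X(as+t)=\phi_X(as)\phi_X(t)$. Taking $t=-as$ gives $|\phi_X|=1$ near $0$, which would make $X$ constant. If $ab=1$, the same argument would make $\epsilon_Y$ constant. So all four coefficients are nonzero, and both sources are Gaussian. Reverse models follow by symmetry. ∎

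The advantage over a coin is not uniform. For any fixed-sample rule it must tend to zero as the model approaches a Gaussian one at which the rule is fair.

### 4.3 Five observations do not suffice

With one source held Gaussian, a direction rule acts as a Gaussianity test for the other. This is the source of the lower bound.

**Lemma 3.** *Let $n\le5$, let $g$ be bounded and measurable on $\mathbb R^n$, and put $\Phi(\nu)=\int g\,d\nu^{\otimes n}$. If $\Phi\ge0$ on $\mathcal D$ and $\Phi=0$ on all nondegenerate Gaussian laws, then $\Phi=0$ on all laws with a density.*

*Proof.* We may take $g$ symmetric. Suppose it is not zero almost everywhere.

**Step 1: a nonnegative polynomial.** With $\mathrm{He}_j$ the monic Hermite polynomials, set
$$g_k=\int g(x)\prod_j\frac{\mathrm{He}_{k_j}(x_j)}{k_j!}\,d\gamma^{\otimes n}.$$
Let $\ell\ge1$ be the least value of $|k|=\sum k_j$ with $g_k\ne0$, and define
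$$P(m)=\sum_{|k|=\ell}g_k\,m_{k_1}\cdots m_{k_n},\qquad m_0=1 .$$
By symmetry of $g$, this is a nonzero polynomial in $m_1,\dots,m_\ell$. Its degree is at most five.

Fix $m$ and a smooth compactly supported $\theta$ equal to $1$ near $0$. Put
$$q_t=\sum_{j=1}^{\ell}t^jm_j\frac{\mathrm{He}_j}{j!},\qquad r_t(x)=\theta(\sqrt t\,x)\,q_t(x).$$
As $t\downarrow0$, the function $r_t$ and its first two derivatives tend to zero uniformly. So $(1+r_t)\gamma$ is a positive multiple of a law in $\mathcal D$. Also, $\|r_t-q_t\|_{L^1(\gamma)}$ decays faster than any power of $t$. Therefore
$$0\le\int g\prod_j(1+r_t(x_j))\,d\gamma^{\otimes n}=t^\ell P(m)+O(t^{\ell+1}),$$
and $P\ge0$ everywhere.

**Step 2: removing the mean and variance.** Define polynomial coordinates $\kappa_j$ by the formal identity $\sum_{j\ge0}m_jz^j/j!=\exp\sum_{j\ge1}\kappa_jz^j/j!$. Below, degree always means degree in $m$.

Suppose $\kappa_j=0$ for $j\ge3$. For small $t$, the density of $N(t\kappa_1,1+t^2\kappa_2)$ relative to $\gamma$ is $\sum t^jm_j\mathrm{He}_j/j!$ in $L^2(\gamma)$. The value of $\Phi$ at this law is a convergent power series in $t$, with $P(m)$ as the coefficient of $t^\ell$. So $P$ vanishes whenever $\kappa_3=\kappa_4=\dots=0$.

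For each $\lambda$, the shift $\kappa_1\mapsto\kappa_1+\lambda$ is affine in $m$. Replace $P$ by the leading coefficient in $\lambda$ of its shift, and then do the same for $\kappa_2$. This preserves nonnegativity, the degree bound and the vanishing property. We obtain a nonconstant nonnegative element of $\mathcal A=\mathbb R[\kappa_3,\kappa_4,\dots]$ of degree at most five.

**Step 3: no such element exists.** First, every nonconstant $Q\in\mathcal A$ has degree at least three. Otherwise, reading $m_j$ as ordinary moments, $Q-Q(0)$ would equal $Eq(Z_1,Z_2)$ for a nonzero symmetric polynomial $q$ and i.i.d. $Z_1,Z_2$. This expectation would vanish for all normal laws. That contradicts completeness of $(Z_1+Z_2,\,Z_1^2+Z_2^2)$, of which $q$ is a function.

Now choose a nonconstant nonnegative $P\in\mathcal A$ of degree at most five whose highest variable $\kappa_J$ has the least possible index. Write
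$$P=\sum_{j\le d}R_j\kappa_J^j,\qquad R_j\in\mathbb R[\kappa_3,\dots,\kappa_{J-1}],\quad R_d\ne0 .$$
Then $d$ is even and $R_d\ge0$. Since $\kappa_J-m_J$ involves only earlier variables, $R_d$ is also the coefficient of $m_J^d$. By minimality it is constant, say $1$.

Let $Q$ be the coefficient of $m_J^{d-1}$ in $P$. Then $dm_J+Q=d\kappa_J+R_{d-1}\in\mathcal A$, so $\deg Q\ge3$. From $d-1+\deg Q\le5$ we get $d=2$, and so $P=m_J^2+Qm_J+Q_0$. Nonnegativity gives $4Q_0\ge Q^2$. Hence $\deg Q_0\ge6$, a contradiction. ∎

**Theorem 2.** *Let $n\le5$, and let $\delta$ be unbiased on the models with sources in $\mathcal D$. Then $E\delta=\frac12$ in every model whose sources have densities. Consequently, the threshold for causal direction is six.*

*Proof.* Each Gaussian model is a total variation limit of non-Gaussian forward models with sources in $\mathcal D$, and also of such reverse models. So $E\delta=\frac12$ in Gaussian models.

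Fix $a\neq0$, and let $\Psi(\mu,\nu)=E\delta-\frac12$ in the forward model with $X\sim\mu$ and $\epsilon_Y\sim\nu$. In each argument separately, $\Psi$ has the form required by Lemma 3. We apply that lemma three times.

1. Fixing a Gaussian $\mu$ gives $\Psi(\mu,\nu)=0$ for every $\nu$ with a density.
2. Fixing $\nu\in\mathcal D$ then gives $\Psi(\mu,\nu)=0$ for every $\mu$ with a density.
3. Fixing any such $\mu$ gives $\Psi(\mu,\nu)=0$ for every $\nu$ with a density.

Reverse models are symmetric, and Theorem 1 supplies the upper bound. ∎

On five points, therefore, every method either ties with a coin on all models with densities, or loses to a coin on some smooth log-concave model.

### 4.4 The independence test with $p$ regressors

For $p\ge2$, the lower bound comes from the unknown slopes and needs a different argument. Let $M$ be a real $n\times p$ matrix. Call a nonempty finite set $\Xi\subset\mathbb R^n$ *balanced for $M$* if:

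1. its elements are rearrangements of one another;
2. $M^\top\xi$ is the same for all $\xi\in\Xi$;
3. for each $\xi\in\Xi$ and each $j$, some other $\xi'\in\Xi$ has $\xi'_j=\xi_j$.

We identify permutations with their matrices.

**Lemma 4.** *Let $G\in L^\infty(\mathbb R^n)$ be nonzero. Suppose that for every $j$ and every $\beta\in\mathbb R^p$,*
$$\sum_{\sigma:\ \sigma(j)=j}G(M\beta+\sigma e)=0\quad\text{for almost every }e\in\mathbb R^n.\tag{6}$$
*Then a balanced set for $M$ exists.*

*Proof.* Let $\Sigma$ be the support of the distribution $\hat G$. Choose $\xi^0\in\Sigma$ with the largest number of distinct coordinates. Let $\Xi$ consist of the rearrangements $\xi$ of $\xi^0$ that lie in $\Sigma$ and satisfy $M^\top\xi=M^\top\xi^0$. Suppose condition 3 fails at $\xi$ and $j$.

Convolve (6) in $(\beta,e)$ with a Schwartz function $\rho$ whose Fourier transform is supported in a small ball about $(M^\top\xi,\xi)$ and equals $1$ near its centre. The term indexed by $\sigma$ becomes $G_\sigma(M\beta+\sigma e)$, where $G_\sigma$ is bounded and continuous, and
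$$\hat G_\sigma(\zeta)=\hat\rho(M^\top\zeta,\sigma^\top\zeta)\,\hat G(\zeta).$$
For a small enough ball, $G_\sigma=0$ unless $\sigma\xi\in\Xi$. Since condition 3 fails, only permutations with $\sigma\xi=\xi$ remain.

By maximality, all points of $\Sigma$ near $\xi$ lie in the subspace
$$F=\{\zeta:\ \zeta_l=\zeta_{l'}\text{ whenever }\xi_l=\xi_{l'}\}.$$
So each remaining $\hat G_\sigma$ has compact support in $F$. This makes $G_\sigma$ polynomial along $F^\perp$, and boundedness makes it constant along $F^\perp$.

Since $\sigma e-e\in F^\perp$, the convolved identity at $\beta=0$ says that the remaining $G_\sigma$ sum to zero. They include the term for the identity permutation, and each of their transforms equals $\hat G$ near $\xi$. This contradicts $\xi\in\Sigma$. ∎

**Lemma 5.** *Let $p\ge2$ and $n=2p+3$. If the entries of $M$ are algebraically independent over $\mathbb Q$, no set is balanced for $M$.*

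*Proof.* Suppose $\Xi$ is balanced. Let $\mathcal E$ be the span of its differences, and let $k=\dim\mathcal E$. This space is orthogonal to $(1,\dots,1)$ and to the columns of $M$.

If $\mathcal E$ has a basis with entries in a field $\mathbb F\subset\mathbb R$, each column of $M$ satisfies $k$ independent linear equations over $\mathbb F$. Hence $np\le\operatorname{trdeg}\mathbb F+(n-k)p$, that is,
$$\operatorname{trdeg}\mathbb F\ge kp.\tag{7}$$

Condition 3 excludes $k=0$. It also excludes $k=1$, since some coordinate is injective on a line. Applying one invertible affine map to all coordinate values leaves $\mathcal E$ unchanged, and we can thereby make two values $0$ and $1$. So (7) gives $kp\le n-2=2p+1<3p$. Thus $k=2$.

All points of $\Xi$ have the same norm, so they lie on a circle in a translate of $\mathcal E$. Identify this plane isometrically with $\mathbb C$, with the centre of the circle at $0$. Let $z_j\in\mathbb C$ represent the projection of the $j$th coordinate vector onto $\mathcal E$. The vectors $(\operatorname{Re}z_j)_j$ and $(\operatorname{Im}z_j)_j$ form an orthonormal basis of $\mathcal E$, so
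$$\sum z_j=0,\qquad\sum z_j^2=0.\tag{8}$$

If $z_j\ne0$, two distinct points of the circle with equal $j$th coordinates are mirror images in the line $\mathbb Rz_j$. By condition 3, reflection in this line preserves $\Xi$. A product of two such reflections is a rotation preserving a finite subset of the circle, so it has finite order. After rotating the identification, we may therefore write $z_j=x_j\omega_j$, with $x_j$ real and $\omega_j$ a root of unity.

The $\omega_j$ span the plane, so $\Lambda=\{y\in\mathbb R^n:\sum y_j\omega_j=0\}$ has dimension $n-2$. The form $\sum\omega_j^2y_j^2$ does not vanish identically on $\Lambda$. Otherwise a nondegenerate form on $\mathbb C^n$ would have a totally isotropic subspace of dimension $n-2>n/2$.

By (8), the point $[x_1:\dots:x_n]$ thus lies on a projective variety of dimension at most $n-4$, defined over the algebraic numbers. After rescaling $x$, the basis $(x_j\operatorname{Re}\omega_j)_j$, $(x_j\operatorname{Im}\omega_j)_j$ of $\mathcal E$ has entries in a field of transcendence degree at most $n-4=2p-1$. This contradicts (7). ∎

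**Theorem 3.** *For every $p\ge1$, the threshold for testing $H_p$ within $\mathcal P_p$ is $2p+4$. It is attained by*
$$\varphi_p=\alpha+\tfrac12\min(\alpha,1-\alpha)\,h_p,$$
*which rejects with probability exactly $\alpha$ under every law satisfying $H_p$, whether in $\mathcal P_p$ or not. If $p\ge2$ and $n\le2p+3$, every unbiased test rejects with probability $\alpha$ under every law with a density.*

*Proof.* **Sufficiency:** Lemma 2(a) and (4) give the exact level, and $E\varphi_p\ge\alpha$ always. If equality holds for a law in $\mathcal P_p$, Lemma 2(b) gives (1). Almost every conditional law of $V-\beta\cdot W$ has an exponential moment, so its characteristic function is analytic in a strip about the real axis. These functions agree near $0$ and hence on all of $\mathbb R$. Thus $H_p$ holds.

**Necessity for $p=1$:** Take $(W,V)=(Y,X)$. Forward models with sources in $\mathcal D$ belong to $\mathcal P_1$, and exactly the Gaussian ones satisfy $H_1$. By continuity, an unbiased test rejects the Gaussian ones with probability $\alpha$. For $n\le5$, the proof of Theorem 2, with $\alpha$ in place of $\frac12$, gives power $\alpha$ against all the others.

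**Necessity for $p\ge2$:** By adding unused observations, assume $n=2p+3$. Let $\varphi$ be unbiased, let $g$ be the symmetrization of $\varphi-\alpha$, and put $\Phi(f)=\int g\prod_jf(z_j)\,dz$.

Every null law in $\mathcal P_p$ is a total variation limit of alternatives. To see this, add $1$ to $V$ with small probability when $W$ lies in a fixed set of probability $\frac12$, which makes the regression function nonaffine. Hence $\Phi\ge0$ on $\mathcal P_p$, with equality on the null.

Take $f(w,v)=\mu(w)\nu(v-\beta\cdot w)$, where each of $\mu,\nu$ is a nonnegative step function plus $s>0$ times a standard normal density. For bounded $\psi$, the function $t\mapsto\Phi(f(1+t\psi))$ has a local minimum at $0$. Normalization is irrelevant here, because $\Phi$ is homogeneous. Since $f>0$, differentiation gives
$$\int g(z_1,\dots,z_n)\prod_{j\ge2}f(z_j)\,dz_j=0\quad\text{for almost every }z_1 .\tag{9}$$
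Letting $s\downarrow0$ along a sequence extends (9) to step functions $\mu,\nu$.

Let $M$ have rows $w_1,\dots,w_n$, and write $G_M(v)=g\big((w_j,v_j)_{j\le n}\big)$. The sum
$$\sum_{\sigma:\ \sigma(1)=1}G_M(M\beta+\sigma e)$$
is symmetric in $w_2,\dots,w_n$ and, separately, in $e_2,\dots,e_n$. Polarizing (9) in $\mu$ and in $\nu$, using indicators of rational boxes, shows that this sum vanishes almost everywhere. By symmetry, the index $1$ may be replaced by any $j$.

Thus, for almost every $M$, the function $G_M$ satisfies (6) for all rational $\beta$. Continuity of translations on distributions extends this to all $\beta$. Almost every $M$ also has algebraically independent entries. Lemmas 4 and 5 force $G_M=0$, so $g=0$ almost everywhere. ∎

Each unknown slope therefore costs exactly two observations. Against LiNGAM alternatives, the test needs no tail condition.

**Corollary 1.** *Let $Z=\Gamma Z+e$ be an acyclic linear model on $d\ge2$ variables, with independent non-Gaussian noises that have densities. For each ordering of the variables, a single test on $2d+2$ observations rejects with probability $\alpha$ if the ordering is causal, and with greater probability otherwise.*

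*Proof.* Number the variables in the given order. Average the tests $\varphi_p$ for the regression of $Z_{p+1}$ on $Z_1,\dots,Z_p$, over $1\le p<d$. A causal order satisfies every $H_p$.

Conversely, suppose all $Eh_p$ vanish. Lemma 2(b) gives a unit lower triangular $L$ such that any two coordinates of $LZ=L(I-\Gamma)^{-1}e$ satisfy the hypothesis of Lemma 1. So each column of the invertible matrix $L(I-\Gamma)^{-1}$ has exactly one nonzero entry. Hence $L$ is $I-\Gamma$ with its rows permuted and rescaled. As $L$ has a nonzero diagonal, a nontrivial cycle of the permutation would give a directed cycle in the model. Therefore $\Gamma$ is lower triangular. ∎

Against general alternatives, a tail condition is necessary. The following construction uses a gap in the Fourier support, a device familiar from reconstruction by higher-order correlations (Jaming & Kolountzakis, 2003).

**Proposition 1.** *Among laws with a density and finite moments of all orders, $H_p$ has no strictly unbiased test at any sample size $n$.*

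*Proof.* Further regressors can be added independently, so take $p=1$. As in Theorem 3, an unbiased test rejects with probability exactly $\alpha$ on the null.

Let $f$ be a Schwartz probability density whose characteristic function is supported in $[-1,1]$. Put $L=8n$ and $f_\pm(v)=f(v)(1\pm\cos Lv)$. These are densities. Their characteristic functions $\phi_\pm$ are supported on the intervals $lL+[-1,1]$, $l\in\{-1,0,1\}$, and $\phi_-=(-1)^l\phi_+$ on the $l$th interval.

Let $W$ be uniform on $[0,\tau]\cup[1,1+\tau]$, with $\tau=1/(L+1)$. Under $P$, give $V$ the conditional density $f_+$ on the first interval and $f_-$ on the second. Then $P$ violates $H_1$: the first interval forces slope zero, yet the two conditional laws differ. Let $P_\beta$ be the null law with the same regressor, slope $\beta$ and noise density $f_+$.

Choose a smooth, real, even, $2L$-periodic function $\Theta$ equal to $(-1)^l$ on $lL+[-L/4,L/4]$ for all integers $l$. Write $\Theta(s)=\sum_k\lambda_ke^{\mathrm i\pi ks/L}$. The $\lambda_k$ are real and absolutely summable, with sum $1$.

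If $\xi_j\in l_jL+[-1,1]$ with $l_j\in\{-1,0,1\}$, then $\sum\xi_jW_j$ is within $2n=L/4$ of $L\sum_{j:W_j\ge1}l_j$. So, under $P$, the conditional characteristic function of $(V_1,\dots,V_n)$ is $\Theta(\sum\xi_jW_j)\prod\phi_+(\xi_j)$. It follows that
$$P^{\otimes n}=\sum_k\lambda_kP_{\pi k/L}^{\otimes n},$$
and the power at $P$ is exactly $\alpha$. ∎

## 5 Algorithms

Following Lehmann (1951), larger samples can be handled by letting blocks vote.

> **Algorithm 1: Shoelace-LiNGAM**
>
> **Input:** $n\ge6$ observations of $(X,Y)$ and a level $\alpha$.
>
> **Step 1:** Form $m=\lfloor n/6\rfloor$ disjoint blocks of six.
>
> **Step 2:** Let each block vote for $X\to Y$ with probability $\delta_6$, independently.
>
> **Step 3:** Let $S$ be the number of these votes plus an independent uniform variable on $(0,1)$. Let $s_-$ and $s_+$ be its $\alpha/2$ and $1-\alpha/2$ quantiles under fair votes.
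>
> **Step 4:** Return $X\to Y$ if $S>s_+$, return $Y\to X$ if $S<s_-$, and otherwise return "Undetermined".

**Corollary 2.** *For every $n\ge6$:*

- *In a Gaussian model, each arrow is returned with probability exactly $\alpha/2$.*
- *In a non-Gaussian model, the wrong arrow has probability below $\alpha/2$ and the right arrow has probability above $\alpha/2$.*

*In each fixed non-Gaussian model, the probability of the right arrow tends to one exponentially fast in $n$.*

*Proof.* The vote count is binomial with success probability $E\delta_6$. Given the count, the probability of $S>s_+$ is a nondecreasing, nonconstant function of it. So $P(S>s_+)$ is strictly increasing in $E\delta_6$, and likewise $P(S<s_-)$ is strictly decreasing. Theorem 1 gives the first two claims. Since $s_\pm=m/2+O(\sqrt m)$, Hoeffding's inequality gives the last. ∎

The variables may first be centred and scaled by constants computed from separate data. Standardizing with the same data is not covered by the proof.

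**Table 1. Test-based procedures for bivariate direction.**

| Procedure | Fits regressions | Tests per decision | Calibration |
|---|---|---|---|
| GaussDetect-LiNGAM | Yes | 2 | Depends on the chosen test |
| Prakash et al., with the Sen–Sen test | Yes | 2 | Asymptotic |
| Shoelace-LiNGAM | No | 1 | Exact for all $n\ge6$ |

## 6 Example

We report no simulations, but the mechanism can be checked by hand. Let $X$ and $\epsilon$ be independent fair bits, and let $Y=X+\epsilon$.

**Forward direction.** Given $(X_1,X_2,X_3)=(0,0,1)$, we have $A=\epsilon_1$, $B=\epsilon_2$ and $\sum Y_j=1+\sum\epsilon_j$. The pairs $(\sum Y_j,A)$ and $(\sum Y_j,B)$ have the same law.

**Reverse direction.** Given $(Y_1,Y_2,Y_3)=(0,1,2)$, we have $X_1=0$ and $X_3=1$, while $X_2$ is a fair bit. Now $A=2X_2\in\{0,2\}$ and $B=1$. The laws differ, so $D_Y>0=D_X$ and the rule favours $X\to Y$.

Theorem 1 gives the same conclusion for the exponential, Laplace and Poisson noises studied by Ding and Zhang, and for noises without a mean, such as the Cauchy.

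## 7 Conclusion

Causal direction in the bivariate LiNGAM can be guessed better than chance from six observations, with no knowledge of the noise, and six cannot be lowered. Strictly unbiased testing of residual independence with $p$ regressors takes exactly $2p+4$ observations under an exponential moment, and is impossible under polynomial moments alone. These results concern exact validity and unbiasedness, and we make no claim that block voting is efficient. For $d\ge3$, we do not know whether the bound $2d+2$ of Corollary 1 is optimal, since its alternatives are restricted to LiNGAMs.
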